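# Optimal reservoir dimension of randomised signature generators for time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomised signature generator of Biagini, Gonon and Walter produces time series from a frozen Gaussian reservoir of dimension $D$. Only the initial state, five scalar gains and the linear readouts are trained. We determine how large $D$ has to be. With high probability, a single reservoir approximates every law of a $d$-dimensional time series in the unit ball, of every length $T$, with Wasserstein error at most $Ce^{-cD/d}$. For piecewise rational activation functions we prove a matching lower bound, so that a small error $\varepsilon$ requires a dimension of order $d\min\{T,\log(1/\varepsilon)\}$. For Tanh and Sigmoid the exponents match up to a logarithmic factor, under a mild bound on the parameters. In all these cases the error vanishes exactly when $D\ge dT$.

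## 1 Introduction

In this article we ask how large a random reservoir must be in order to generate arbitrary time series. The question comes from Biagini, Gonon and Walter (2024), who use the randomised signature of Cuchiero et al. (2020) both as a discriminator and as a generator. Their universality results concern the discriminator. They rely on structured weights that store the whole datastream, and suggest a dimension growing linearly in the horizon. The generator has dense Gaussian weights, a trainable initial state and trainable weight variances, and it is studied only numerically.

Several neighbouring questions have been answered. Gonon and Ortega (2020) and Gonon, Grigoryeva and Ortega (2023) approximate input-output maps by reservoirs. Berndt et al. (2026) prove that linear controlled differential equations are universal generators of causal transformations, with trainable vector fields and an unspecified hidden dimension. Huang et al. (2026) construct a ReLU recurrence of width $4k+29$ that generates every law on $[0,1]^k$. For a path law this means $k=dT$. Like Siegelmann and Sontag (1995), they store information in the digits of a real number and design weights that decode it.

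Random weights offer no designed decoder, but they can be chaotic. Wainrib and Touboul (2013) compute an exponentially large expected number of equilibria, and Engelken, Wolf and Abbott (2020) observe an entropy rate proportional to the dimension. Such results do not say that a linear readout can follow a prescribed datastream.

We show that it can. Let $\mathcal E(D,T)$ be the error of the best generator for the worst target law, in the Wasserstein-1 distance associated with the maximum over time. With probability at least $1-Ce^{-cD}$,

$$\sup_{T\ge1}\mathcal E(D,T)\le Ce^{-cD/d}.$$

For piecewise rational activations, such as Softsign or hard Tanh, we also have $\mathcal E(D,T)\ge cd^{-1/2}e^{-CD/d}$ whenever $dT\ge2D$, whatever the weights are. Frozen Gaussian weights thus attain the best possible exponent, up to a constant. To our knowledge, no horizon-independent bound was known for a generator with frozen random dynamics.

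For the upper bound we find exponentially many excursions of length two that can be concatenated freely. The concatenation follows the snap-back repellers of Marotto (1978), used for neural networks by Chen and Aihara (1997), and the anti-integrable limit of Aubry and Abramovici (1990). To count excursions we use concentration as in Frieze (1990) and planting as in Achlioptas and Coja-Oghlan (2008). Most neurons are saturated and tune the others through a random subset sum. This is related to Lueker (1998), Pensia et al. (2020) and Williams et al. (2024).

The results concern expressivity and say nothing about training. The network producing the initial state may grow with $T$, and our constants are too large to be informative at $D=80$. For Tanh and Sigmoid we do not determine the exact order of the exponent.

Section 2 shows that the reservoir can follow every datastream. Section 3 proves the upper and lower bounds for laws. Section 4 treats the conditional generator.

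## 2 Randomised signature generator of a datastream

Let $K$ be the closed Euclidean unit ball of $\mathbb R^d$ and $\pi$ the projection onto $K$. Let $V$ be a standard Gaussian vector and $W$ an independent Brownian motion of dimension $n_W$. The generator is

$$
\begin{aligned}
R_1&=\Psi(V)\in\mathbb R^D,\\
R_t&=R_{t-1}+\sigma(\rho_1BR_{t-1}+\rho_2\lambda)+\sum_{i=1}^{n_W}\sigma(\rho_3B^iR_{t-1}+\rho_4\lambda^i)\,\rho_5(W^i_t-W^i_{t-1}),\\
X_t&=A_tR_t+\beta_t .
\end{aligned}\tag{1}
$$

Scalar functions act componentwise. The *weights* $B,B^i,\lambda,\lambda^i$ have independent standard Gaussian entries and are then fixed. The trainable parameter $\theta$ consists of $\Psi$, the scalars $\rho_1,\dots,\rho_5$ and the readouts $A_t,\beta_t$. The network $\Psi$ ranges over a class that is dense in the continuous maps for locally uniform convergence, as in Leshno et al. (1993). Our lower bounds allow any measurable $\Psi$.

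**Definition 1 (Generation error).** Let $\mathbb P_\theta$ be the law of $(\pi(X_t))_{t\le T}$, and let $W_1$ refer to the distance $\max_t|x_t-x'_t|$. We set

$$\mathcal E(D,T)=\sup_{\mu\in\mathcal P(K^T)}\inf_\theta W_1(\mu,\mathbb P_\theta).$$

Discarding the last time step shows that $\mathcal E(D,T)$ is non-decreasing in $T$. The upper bounds use the following assumption.

**Assumption 2.** The function $\sigma$ is continuous and non-decreasing, with finite limits $\sigma_-<\sigma_+$ at $\mp\infty$. It is strictly increasing on $\{\sigma_-<\sigma<\sigma_+\}$.

This covers Tanh, Sigmoid, hard Tanh and the Softsign $x/(1+|x|)$. Up to the sign of the argument, it covers every activation admitted by Biagini, Gonon and Walter.

Constants $c,C>0$ depend only on $\sigma$ and $n_W$ and may change from line to line. We write $\|\cdot\|$ for the operator norm, $\mathbf 1$ for a vector of ones, and $B_{IJ}$ for the submatrix with rows $I$ and columns $J$.

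### 2.1 Gaussian estimates

We use Gaussian concentration, Sudakov's minoration, symmetrisation and contraction (Ledoux and Talagrand, 1991). In particular, a standard Gaussian $r\times r$ matrix has norm at most $3\sqrt r$ with probability at least $1-e^{-r/2}$. We also use the inequality of Šidák (1967): the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

**Lemma 3.** There is an absolute constant $C_0$ such that, for a standard Gaussian $r\times r$ matrix $\Gamma$, a deterministic matrix $M$ and $t>0$,

$$\mathbb P\big(|\det(M+\Gamma)|\le(t\sqrt r)^r\big)\le(C_0t)^{r/2}.$$

*Proof.* The modulus of the determinant is the product of the distances of each row to the span of the previous rows. Conditionally on those rows, the distances stochastically dominate $\chi_r,\dots,\chi_1$. Since $\mathbb E\chi_j^{-1/2}\le Cj^{-1/4}$, we get $\mathbb E|\det(M+\Gamma)|^{-1/2}\le C^rr^{-r/4}$. Now apply Markov's inequality. ∎

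The next lemma rests on a theorem of Neeman (2014). Let $Y_1,\dots,Y_M$ be jointly Gaussian, each standard in $\mathbb R^r$, with $\mathbb E[Y_iY_j^\top]=m_{ij}\mathrm{Id}$ and all $m_{ij}\ge0$. If Borel sets $E_i$ satisfy $\mathbb P(Y_i\in E_i)\le\mathbb P(Y_i^1\le t_i)$, then

$$\mathbb P(Y_i\in E_i\text{ for all }i)\le\mathbb P(Y_i^1\le t_i\text{ for all }i).\tag{2}$$

**Lemma 4.** For each $\delta>0$ there is $\vartheta\in(0,1]$ with the following property. Let $u_1,\dots,u_M\in\mathbb R^J\setminus\{0\}$ have non-negative inner products, and let the directions $u_i/|u_i|$ be $\delta$-separated. Let $\Gamma$ be a standard Gaussian $r\times J$ matrix. If a Borel set $E$ satisfies $\mathbb P(\Gamma u_i\in E)\ge M^{-\vartheta}$ for all $i$, then

$$\mathbb P(\Gamma u_i\notin E\text{ for all }i)\le M^{-\vartheta}.$$

*Proof.* Put $Y_i=\Gamma u_i/|u_i|$ and $t=\sqrt{2\vartheta\log M}$, so that $\mathbb P(Y_i^1>t)\le M^{-\vartheta}$. By (2), the probability in question is at most $\mathbb P(\max_iY_i^1\le t)$. Sudakov's minoration gives $\mathbb E\max_iY_i^1\ge c\delta\sqrt{\log M}\ge2t$ for small $\vartheta$. Concentration then gives the bound $e^{-t^2/2}=M^{-\vartheta}$. ∎

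### 2.2 Loops of the reservoir

Set $\rho_2=\rho_5=0$ and write $\sigma=(\sigma_+-\sigma_-)(\varphi+\kappa)$, where $\kappa$ is a constant and $\varphi$ has limits $0$ and $1$. The function $\varphi$ has a continuous inverse on $(0,1)$. With $y_t=BR_t/(\sigma_+-\sigma_-)$ and $\rho=\rho_1(\sigma_+-\sigma_-)$, the recursion becomes

$$y_{t+1}=y_t+B(\varphi(\rho y_t)+\kappa\mathbf 1).\tag{3}$$

Almost surely all principal minors of $B$ are non-zero, which we assume from now on. In particular, every initial value $y_1$ is available.

Split $\{1,\dots,D\}$ into a set $L$ of live neurons and a set $F$ of saturated neurons, and put $H=B_{LL}$. We call $p\in\mathbb R^L$ *realisable* if, for some $\tau\in\{0,1\}^F$,

$$H(p+\kappa\mathbf 1)+B_{LF}(\tau+\kappa\mathbf 1)=0.\tag{4}$$

When the saturated neurons have output $\tau$, the live coordinates of (3) have increments $H(\varphi(\rho y_{t,L})-p)$.

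**Definition 5 (Loop).** A *loop* for $p$ is a vector $s\in[0,1)^L$ such that $2p-s\in(0,1)^L$, and $H(p-s)$ is zero on the support of $s$ and negative elsewhere.

At infinite gain, a loop describes the excursion $0\to H(p-s)\to0$, with outputs $2p-s$ and $s$. Such excursions survive at finite gain, in any order.

**Lemma 6.** Let $p$ be realisable, $\mathcal S$ a finite set of loops for $p$, and $\eta>0$. There is $\rho>0$ such that, for every $N$ and all $s^1,\dots,s^N\in\mathcal S$, some solution of (3) satisfies, for all $j\le N$,

$$|\rho y_{2j-1,L}-\varphi^{-1}(2p-s^j)|\le\eta,\qquad|p-H^{-1}y_{2j,L}-s^j|\le\eta.$$

*Proof.* Let $S_j$ be the support of $s^j$. Our unknowns are triples $z_j=(u_j,v_j,w_j)$ of vectors in $\mathbb R^L$, with $v_j$ supported on $S_j$ and $w_j$ on $L\setminus S_j$. Each triple ranges over the closed ball of radius $\eta'\le1$ around

$$z_j^*=\big(2p-s^j,\ s^j,\ H(p-s^j)\big).$$

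For small $\eta'$, independent of $N$, the entries of $u_j$ and $v_{j,S_j}$ stay in a compact subset of $(0,1)$, and $w_j\le-\eta'$ off $S_j$.

Define the live coordinates by

$$y_{2j-1,L}=\varphi^{-1}(u_j)/\rho,\qquad y_{2j,S_j}=\varphi^{-1}(v_{j,S_j})/\rho,\qquad y_{2j,L\setminus S_j}=w_{j,L\setminus S_j},$$

and $y_{2N+1,L}=0$. Define the remaining coordinates by the rows $F$ of (3), starting from $y_{1,F}=Y(2\tau-\mathbf 1)$. Their increments are bounded in terms of $B$. Hence, for $Y$ large depending on $N$, they keep their signs and have modulus at least one.

By (4), the defects in the rows $L$ of (3) at times $2j-1$ and $2j$ are

$$\big(w_j-H(u_j-p),\ -w_j-H(v_j-p)\big)+e_j(z).$$

The function $e_j$ is continuous. It is bounded by a constant independent of $N$ times

$$\rho^{-1}+\varphi(-\rho\eta')+1-\varphi(\rho\eta').\tag{5}$$

The main term equals $\mathcal L_j(z_j-z_j^*)$ for a linear map $\mathcal L_j$, which is invertible because $H_{S_jS_j}$ and $H$ are. Only finitely many such maps occur.

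For large $\rho$, the map $z\mapsto(z_j^*-\mathcal L_j^{-1}e_j(z))_j$ therefore sends the product of the balls into itself. Brouwer's theorem gives a fixed point, at which all defects vanish. The two estimates follow by taking first $\eta'$ small and then $\rho$ large. ∎

### 2.3 Existence of exponentially many loops

Let $m$ be a large integer, later chosen proportional to $D$. *With high probability* means with probability at least $1-Ce^{-cm}$.

Put $n=k_0m$ and divide $I=\{1,\dots,n\}$ into $m$ blocks of size $k_0$. A *transversal* is a subset of $I$ with exactly one element in each block. Let $G=B_{II}$. A transversal $S$ *solves* $q\in\mathbb R^n$ if there is a vector $s$, with entries in $(1,2)$ on $S$ and zero elsewhere, such that

$$q_i=(Gs)_i\quad(i\in S),\qquad q_i<(Gs)_i\quad(i\in I\setminus S).\tag{6}$$

**Lemma 7.** For a suitable absolute constant $k_0$, the following holds with high probability. The set $\mathcal Q$ of vectors $q$ with $|q|\le Cm$ that are solved by at least $e^m$ transversals has volume at least $(c\sqrt m)^n$.

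*Proof.* Put

$$c_0=e^{-2}/C_0,\qquad a=e^{11}/c_0,\qquad\eta=e^{-7a^2/6}/k_0,\qquad\Phi(x)=(1+\eta e^{-ax})^{-1}.$$

The set $U=\{s\in(1,2)^m:\big||s|^2/m-7/3\big|\le a^{-2}\}$ has volume at least $1/2$ for large $m$. Write $\operatorname{Av}$ for the average over a uniform transversal $S$ and a vector $s$ supported on $S$ whose non-zero entries are uniform on $U$. Set

$$h=Gs/\sqrt m,\qquad Z_{S,s}=\exp\Big(-a\sum_{i\in S}h_i-\frac{a^2|s|^2}2\Big),\qquad Z=\operatorname{Av}Z_{S,s}.$$

*First part: a lower bound for $Z$.* We have $\mathbb EZ_{S,s}=1$. The overlap of two independent transversals is binomial with parameters $m$ and $1/k_0$, so

$$\mathbb EZ^2=\operatorname{Av}\operatorname{Av}'e^{a^2|S\cap S'|\langle s,s'\rangle/m}\le(1+e^{4a^2}/k_0)^m.$$

The Paley–Zygmund inequality gives $\mathbb P(Z\ge\frac12)\ge\frac14\exp(-me^{4a^2}/k_0)$. On the other hand, $\log Z$ is a $2a\sqrt m$-Lipschitz function of $G$. If $k_0$ is large, concentration forces $\mathbb E\log Z\ge-m/4$. Hence $Z\ge e^{-m/2}$ with high probability.

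*Second part: removing atypical terms.* Call $(S,s)$ *good* if

$$|\det(G_{SS}/\sqrt m)|\ge c_0^m\qquad\text{and}\qquad\prod_{i\in I}\Phi(h_i)\ge e^{-4m}.$$

Under the measure $Z_{S,s}\,d\mathbb P$, the matrix $G$ is a shifted standard Gaussian matrix. By Lemma 3, the first condition fails with probability at most $e^{-m}$.

Under the same measure, the $h_i$ are independent Gaussians of variance $v=|s|^2/m$, with mean $-av$ on $S$ and mean zero elsewhere. For $k_0\ge2e^{4a^2}$, the expectation of $\prod_i\Phi(h_i)^{-1}$ is therefore

$$(1+\eta e^{a^2v/2})^{n-m}(1+\eta e^{3a^2v/2})^m\le(1+2/k_0)^n\,2^m\le e^{3m}.$$

So the second condition also fails with probability at most $e^{-m}$. The pairs that are not good thus contribute at most $2e^{-m}$ to $\mathbb EZ$. By Markov's inequality and the first part, with high probability

$$\operatorname{Av}\big[Z_{S,s}1_{\mathrm{good}}\big]\ge\tfrac12e^{-m/2}.\tag{7}$$

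*Third part: counting solutions.* Fix $G$ satisfying (7) and $\|G\|\le3\sqrt n$. Let $Q$ have independent entries with distribution function $\Phi$, and let $N(Q)$ be the number of transversals solving $\sqrt m\,Q$. A change of variables shows that $S$ solves $\sqrt m\,Q$ with probability

$$|\det(G_{SS}/\sqrt m)|\int_{(1,2)^m}\prod_{i\in S}\Phi'(h_i)\prod_{i\notin S}\Phi(h_i)\,ds.$$

The logistic law satisfies $\mathbb E[Q_i^2\mid Q_i<x]\le C(1+x^2)$, and $|h|\le6\sqrt n$. By Markov's inequality, the additional requirement $|Q|\le C\sqrt m$ costs at most a factor $1/2$ in the integrand.

Since $\Phi'(x)=a\eta e^{-ax}\Phi(x)^2$ and $\Phi\ge\Phi^2$, summing over $S$ and keeping the good pairs gives

$$
\begin{aligned}
\mathbb E\big[N(Q)1_{|Q|\le C\sqrt m}\big]
&\ge\tfrac14(a\eta k_0c_0)^m\,e^{-8m}\,e^{m(7a^2/6-1/2)}\operatorname{Av}\big[Z_{S,s}1_{\mathrm{good}}\big]\\
&\ge\tfrac18(ac_0e^{-9})^m=\tfrac18e^{2m}.
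\end{aligned}
$$

As $N(Q)\le k_0^m$, it follows that $\mathbb P(\sqrt m\,Q\in\mathcal Q)\ge k_0^{-m}$ for large $m$. The density of $Q$ is at most $a^n$, which proves the claim. ∎

In a loop, the vector $q$ is tied to $p$. We add live neurons in order to prescribe it. Let $\ell=k_1n$ and $D\ge11\ell$. Let $P$ consist of the first $\ell$ indices $i\in\{n+1,\dots,n+10\ell\}$ with

$$\sum_{j\in I}B_{ij}\le-\sqrt n.$$

Each index qualifies with probability greater than $0.15$, so $P$ exists with high probability. Put $L=I\cup P$ and $r=n+\ell$. With high probability,

$$\|G\|\le3\sqrt n,\qquad\|H\|\le10\sqrt\ell,\qquad|\det H|\ge(c\sqrt r)^r.\tag{8}$$

The second bound holds because $H$ is a submatrix of a fixed block of size $11\ell$. The third follows from Lemma 3 and a union bound over the at most $2^{10\ell}$ possible sets $P$.

**Lemma 8.** For a suitable absolute constant $k_1$, the following holds with high probability. For every $v\in\mathbb R^L$ with $|v|\le n$ there is $w\in[0,1]^L$ with $(Hw)_I=v_I$ and $(Hw)_P\le v_P$.

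*Proof.* We look for $w$ with $w_I=\mathbf 1$. If there is none, separation of convex sets gives a unit vector $z$ with $z_P\ge0$ and

$$-n\le\langle z,v\rangle<\langle z,B_{LI}\mathbf 1\rangle-\Sigma(z),\qquad\text{where }\Sigma(z)=\sum_{j\in P}\max\{-\langle z,B_{Lj}\rangle,0\}.$$

By (8) and the choice of $P$,

$$\langle z,B_{LI}\mathbf 1\rangle\le3n-\sqrt n\,|z_P|_1\le4n-\sqrt n\,|z|_1.$$

Hence $\Sigma(z)<5n$, and $z$ belongs to $\mathcal Z=\{z:|z|=1,\ |z|_1\le5\sqrt n\}$. We show that no such vector exists.

For a standard Gaussian vector $g$ in $\mathbb R^L$,

$$\mathbb E\sup_{z\in\mathcal Z}\langle g,z\rangle\le5t\sqrt n+\big(2\ell\,\mathbb E(|g_1|-t)_+^2\big)^{1/2}\le\sqrt\ell/20,$$

if first $t$ and then $k_1$ are chosen large. Given the first $n$ columns of $B$, the matrix $B_{LP}$ is standard Gaussian, and $\mathbb E\Sigma(z)=\ell/\sqrt{2\pi}$. Symmetrisation and contraction yield

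$$\mathbb E\inf_{\mathcal Z}\Sigma\ge\ell/\sqrt{2\pi}-\ell/10>0.29\,\ell.$$

The infimum is $\sqrt\ell$-Lipschitz in $B_{LP}$, so it exceeds $\ell/4$ with high probability. This is more than $5n$ when $k_1>20$. ∎

Call a loop $s$ for $p$ *regular* if its support is a transversal, and the entries of $2p$ and $2p-s$ and the non-zero entries of $s$ all lie in $[b,1/2]$. The absolute constant $b>0$ is fixed in the next proof.

**Lemma 9.** With high probability, the set $\mathcal R$ of vectors $p\in\mathbb R^L$ that have at least $e^{m/2}$ regular loops with distinct supports has volume at least $c^r$.

*Proof.* The set $\mathcal R$ is semialgebraic, hence measurable. We work on the events of (8) and of Lemmas 7 and 8. Let $\gamma\le1/3$ and $\delta\le\gamma/2$ be small constants, and fix $q\in\mathcal Q$.

Extend each solution $s$ of (6) by zero to $L$. Round the entries of $\delta(Hs)_P/(\gamma\sqrt n)$ towards zero, obtaining $z\in\mathbb Z^P$. By (8),

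$$|z|_1\le|z|^2\le400(\delta/\gamma)^2\ell.$$

At most $2^j\binom{\ell+j}{j}$ vectors in $\mathbb Z^P$ satisfy $|z|_1\le j$. So for small $\delta/\gamma$ there are at most $e^{m/2}$ possible values of $z$. Fix one that is shared by at least $e^{m/2}$ solutions with distinct supports.

The vector

$$v=\big(\delta q,\ \gamma\sqrt n\,(z-2\cdot\mathbf 1)\big)-2\gamma H\mathbf 1\in\mathbb R^I\times\mathbb R^P$$

has norm at most $C(\gamma+\delta)n\le n$. Take $w$ from Lemma 8, and consider $\hat p=w+2\gamma\mathbf 1+\xi$ with $\xi$ in

$$\Xi=\{\xi\in\mathbb R^L:(H\xi)_I=0,\ |\xi|_\infty\le\gamma,\ |H\xi|_\infty\le\gamma\sqrt n\}.$$

Then $\hat p\in[\gamma,2]^L$ and $(H\hat p)_I=\delta q$. For each selected solution $s$,

$$(H\hat p)_P\le\gamma\sqrt n\,(z-\mathbf 1)<\delta(Hs)_P.$$

Together with (6), this shows that $\delta s/8$ is a regular loop for $\hat p/8$, with $b=\delta/8$. Hence $\hat p\in8\mathcal R$.

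The set $\Xi$ is cut out of an $\ell$-dimensional subspace by $2r$ symmetric slabs of width at least $c$. By Šidák's inequality its Gaussian measure, and therefore its volume, is at least $c^r$. We have shown that each fibre of $\hat p\mapsto(H\hat p)_I$ over $\delta\mathcal Q$ contains a translate of $\Xi$ inside $8\mathcal R$. Integration over the fibres gives

$$\operatorname{vol}(8\mathcal R)\ge\|H\|^{-n}\operatorname{vol}(\delta\mathcal Q)\operatorname{vol}(\Xi)\ge c^r.\qquad∎$$

**Proposition 10.** Let $m=\lfloor D/k_2\rfloor$, where $k_2$ is a sufficiently large constant. There is a constant $\zeta>0$ such that, with high probability, some realisable $p$ has at least $e^{m/4}$ regular loops whose supports pairwise differ in at least $\zeta m$ blocks.

*Proof.* Condition on the first $n$ columns of $B$ and on $H$. Then $B_{LF}$ is standard Gaussian, and $|F|\ge D/2$. By (8) and Lemma 9, the set

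$$E=\{-H(p+\kappa\mathbf 1):p\in\mathcal R\}$$

has volume at least $(c\sqrt m)^r$ and lies in the ball of radius $Cm$.

A greedy packing gives $e^{cD}$ vectors $\tau\in\{0,1\}^F$ with the same number of ones and pairwise Hamming distances at least $cD$. We can require that, on a fixed set of at least half the coordinates, they all take a value maximising $|\tau_j+\kappa|$. The vectors $u=\tau+\kappa\mathbf 1$ then have non-negative inner products, a common norm of order $\sqrt D$, and $c$-separated directions. Moreover,

$$\mathbb P(B_{LF}u\in E)\ge(c\sqrt m)^r(CD)^{-r/2}e^{-Cm^2/D}\ge(cm/D)^{r/2}.$$

Since $r$ is a fixed multiple of $m$, the right-hand side exceeds $e^{-c'D}$ for any prescribed $c'>0$ once $k_2$ is large. By Lemma 4, with high probability some $B_{LF}u$ lies in $E$. This is (4) for some $p\in\mathcal R$.

Finally, at most $(ek_0/\zeta)^{\zeta m}$ transversals differ from a given one in fewer than $\zeta m$ blocks. For small $\zeta$ this number is at most $e^{m/4}$, and a greedy selection concludes the proof. ∎

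### 2.4 Universal approximation of datastreams

**Proposition 11.** Under Assumption 2, the following holds with probability at least $1-Ce^{-cD}$. There are $\rho_1$ and readouts $(A_t,\beta_t)$, depending on $t$ only through its parity, such that for every $T$ and every $x\in K^T$ some initial state $R_1$ gives, with $\rho_2=\rho_5=0$,

$$\max_{t\le T}|X_t-x_t|\le Ce^{-cD/d}.$$

*Proof.* We may assume that $D$ is large. Take the loops of Proposition 10 and attach to each the vectors

$$u_0(s)=\varphi^{-1}(2p)-\varphi^{-1}(2p-s),\qquad u_1(s)=s.$$

Both are non-negative, have the same support as $s$, and have their non-zero entries in $[c,C]$. Each of the two families therefore has $c$-separated directions. Lemma 4 applies to all their subfamilies with one exponent $\vartheta$.

Let $\Gamma_0,\Gamma_1$ be independent $d\times r$ matrices with independent $\mathcal N(0,1/(dm))$ entries. The vector $\Gamma_iu_i(s)$ is centred Gaussian, with covariance a multiple of the identity of order $1/d$. Thus

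$$\mathbb P(|\Gamma_iu_i(s)-x|\le\varepsilon)\ge(c_1\varepsilon)^d\qquad\text{for }x\in K,\ \varepsilon\le1.$$

Put

$$M_1=\lfloor e^{m/8}\rfloor,\qquad M_0=\lfloor M_1^{\vartheta/2}\rfloor,\qquad\varepsilon=\max\{3,1/c_1\}\,M_0^{-\vartheta/(3d)}.$$

Then $\varepsilon\le Ce^{-cD/d}$. If $\varepsilon>1$, zero readouts suffice. Otherwise, choose an $\varepsilon$-net $\mathcal N$ of $K$ with $|\mathcal N|\le(3/\varepsilon)^d\le M_0^{\vartheta/3}$, and form $M_0$ disjoint groups of $M_1$ loops.

By Lemma 4, except with probability $M_0|\mathcal N|M_1^{-\vartheta}$, every group contains for every $x'\in\mathcal N$ a loop with $|\Gamma_1u_1(s)-x'|\le\varepsilon$. Condition on $\Gamma_1$, and apply Lemma 4 to $\Gamma_0$ and the $M_0$ loops obtained for each $x'$. Except with a further probability $|\mathcal N|^2M_0^{-\vartheta}$, every pair $(x,x')\in\mathcal N^2$ has a loop with

$$|\Gamma_0u_0(s)-x|\le\varepsilon,\qquad|\Gamma_1u_1(s)-x'|\le\varepsilon.$$

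Both exceptional probabilities tend to zero as $m$ grows, so we can fix such matrices.

Define the outputs

$$X_{2j-1}=\Gamma_0\big(\varphi^{-1}(2p)-\rho y_{2j-1,L}\big),\qquad X_{2j}=\Gamma_1\big(p-H^{-1}y_{2j,L}\big).\tag{9}$$

They are affine functions of the reservoir state. Given a datastream, extended to even length if necessary, choose a loop $s^j$ for the net points nearest to $(x_{2j-1},x_{2j})$. Lemma 6 with $\eta=\varepsilon/\max_i\|\Gamma_i\|$ gives an error of at most $3\varepsilon$ at every time. ∎

## 3 Time series generation and the reservoir dimension

**Proposition 12.** Under Assumption 2, on the event of Proposition 11,

$$\sup_{T\ge1}\mathcal E(D,T)\le Ce^{-cD/d}.$$

Moreover, $\mathcal E(D,T)=0$ for all weights if $D\ge dT$.

*Proof.* It suffices to treat finitely supported laws $\mu=\sum_i\alpha_i\delta_{x^i}$, since they are dense. Let $r_i$ be the initial state given by Proposition 11 for $x^i$. Divide the range of $V$ into parallel slabs of probabilities $\alpha_i$. Choose disjoint compact subsets of the slabs with total probability close to one, and a network $\Psi$ uniformly close to $r_i$ on the $i$-th subset. The output is continuous in the initial state and $K^T$ has diameter two, so the first claim follows.

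If $D\ge dT$, take all gains equal to zero. Then $R_t=R_1+(t-1)\sigma(0)\mathbf 1$, and the $t$-th readout can return the $t$-th block of $R_1$. Every datastream is produced exactly, and the same argument applies. ∎

### 3.1 Lower bounds

We call $\sigma$ *$k$-rational* if $\mathbb R$ splits into at most $k$ intervals, on each of which $\sigma$ is a quotient of polynomials of degree at most $k$ with non-vanishing denominator. In this subsection, $\sigma$ is $k$-rational, Tanh or Sigmoid, with $k=1$ in the last two cases. The weights are arbitrary, and constants depend only on $n_W$.

We use two counting results.

* Suppose a binary function of an input and of $P$ real parameters is computed with at most $t$ arithmetic operations, comparisons and exponentials. Then it takes at most $2^{C(Pt)^2}N^P$ patterns on any $N$ inputs (Karpinski and Macintyre, 1997; Anthony and Bartlett, 1999, Theorem 8.14).
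* Suppose a real variety of dimension at most $D$ in $\mathbb R^l$ is defined by polynomials of degree at most $e_0$. Then $N$ polynomials of degree at most $e_0$ take at most $e_0(2e_0-1)^{l-1}\sum_{j\le D}4^j\binom Nj$ sign patterns on it (Basu, Pollack and Roy, 2005).

Let $\nu=dT>D$ and let $g\ge2$ be an integer. Divide $[-\frac1{2\sqrt d},\frac1{2\sqrt d})^\nu$ into $g^\nu$ equal cubic cells. Write $\theta'$ for the parameters other than $\Psi$. Let $\mathsf c(u,\theta',w)$ be the cell containing $(X_t)_{t\le T}$ when $R_1=u$ and the noise increments equal $w$. We give $\mathsf c$ an extra value if there is no such cell.

**Lemma 13.** Let $\Pi=(2k\nu)^C$.

(a) For fixed $w_1,\dots,w_h$, the tuple $(\mathsf c(u,\theta',w_i))_{i\le h}$ takes at most $(2hg)^\Pi$ values as $(u,\theta')$ varies.

(b) For fixed $\theta'$ and $w$, at most $C_*g^D$ cells occur as $u$ varies. Here $C_*=2^\Pi$ for Tanh and Sigmoid, and $C_*=C^\nu(2k)^{CDT}$ for $k$-rational $\sigma$.

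*Proof.* The cell is determined by $\nu(g+1)$ comparisons of an output coordinate with a threshold. The number of parameters and the number of operations per comparison are polynomial in $k\nu$. The first counting result gives (a). With $u$ as the only parameter, it also gives (b) for Tanh and Sigmoid.

Let $\sigma$ be $k$-rational. The recursion evaluates $\sigma$ at $J\le(n_W+1)DT$ arguments. Fix one of the at most $k^J$ assignments of rational pieces to these evaluations. For an evaluation of $f_1/f_2$ at $x$, introduce variables $z,v$ with $zf_2(x)=1$ and $v=zf_1(x)$. Here $x$ is an affine function of $u$ and of the earlier variables $v$.

These equations have degree at most $k+1$. They define a variety in $\mathbb R^{D+2J}$ that projects injectively to $u$, and so has dimension at most $D$. The outputs are affine functions on it. By the second counting result, the number of cells is at most

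$$k^J(2k+2)^{D+2J}(8e\nu g/D)^D\le(2k)^{CDT}C^\nu g^D.\qquad∎$$

Part (b) alone does not bound the error, because different noise paths can reach different cells. We therefore choose a target that the noise cannot help to generate.

**Proposition 14.**

(i) If $D<dT$, then $\mathcal E(D,T)>0$. For Tanh and Sigmoid, $\mathcal E(D,T)\ge\exp(-(D+d)^C)$.

(ii) If $\sigma$ is $k$-rational and $2D\le dT$, then $\mathcal E(D,T)\ge cd^{-1/2}(2k)^{-CD/d}$.

*Proof.* We first show that

$$g^{\nu-D}\ge CC_*\Pi^2\log g\quad\Longrightarrow\quad\mathcal E(D,T)\ge\frac1{8g\sqrt d}.\tag{10}$$

Measure the distance between two pairs $(u,\theta')$ by the probability, over the noise, that they give different values of $\mathsf c$. We bound packings by the argument of Dudley (1978). If $M\ge2$ pairs have mutual distances greater than $1/8$, then $h=\lceil16\log M\rceil$ independent noise samples distinguish them all with positive probability. Lemma 13(a) gives $M\le(2hg)^\Pi$, and hence $\log M\le C\Pi^2\log g$. Fix a maximal such family, of size $M$. It is a $1/8$-net. Put $\alpha=1/(32\log(4M))$.

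For a set $\mathcal C$ of cells, define

$$f_{\mathcal C}(u,\theta')=\sum_{Q\in\mathcal C}\min\{\mathbb P(\mathsf c(u,\theta',W)=Q),\ \alpha\}.$$

This function is 1-Lipschitz for the above distance. Choose $\mathcal C$ by keeping each cell independently with probability $1/4$. Over all cells, the summands add up to at most $1$ and their squares to at most $\alpha$. By Hoeffding's inequality, $f_{\mathcal C}>3/8$ at a given net point with probability at most $e^{-1/(32\alpha)}=1/(4M)$. Also, $|\mathcal C|<g^\nu/8$ with probability at most $e^{-g^\nu/32}\le1/2$. We can therefore fix $\mathcal C$ with

$$|\mathcal C|\ge g^\nu/8\qquad\text{and}\qquad f_{\mathcal C}\le1/2\ \text{ everywhere}.$$

Let $\mu$ be uniform on the centres of the cells in $\mathcal C$.

Now fix $\theta$. Call a cell $Q$ *heavy* if $\mathbb P(\mathsf c(u_Q,\theta',W)=Q)>\alpha$ for some $u_Q$. For each noise path, at most $C_*g^D$ of these events occur, by Lemma 13(b). Taking expectations shows that there are at most $C_*g^D/\alpha$ heavy cells. Under the hypothesis of (10), the non-heavy cells of $\mathcal C$ thus have $\mu$-mass at least $3/4$.

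For every initial state, the generator gives these cells mass at most $f_{\mathcal C}\le1/2$. Since $R_1$ and $W$ are independent, the same holds for $\mathbb P_\theta$. The projection $\pi$ plays no role, because the cells lie in the interior of $K^T$. Every coupling must move mass $1/4$ from a centre to the outside of its cell, which is a distance of at least $1/(2g\sqrt d)$. This proves (10).

For (i), monotonicity allows us to take $T=\lfloor D/d\rfloor+1$, so that $D<\nu\le D+d$. As $\log g\le\sqrt g$, the choice $g=\lceil(CC_*\Pi^2)^2\rceil$ satisfies (10).

For (ii), we have $g^{\nu-D}/\log g\ge g^{\nu/4}$ and $CC_*\Pi^2\le C^\nu(2k)^{CDT}$. So we may take $g=\lceil C(2k)^{CD/d}\rceil$. ∎

Propositions 12 and 14 answer the question of the introduction.

**Corollary 15.** Let $\sigma$ satisfy Assumption 2.

(i) If $\sigma$ is Tanh, Sigmoid or piecewise rational, then $\mathcal E(D,T)=0$ if and only if $D\ge dT$.

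(ii) Let $\sigma$ be piecewise rational and $\varepsilon\le c/d$. For any weights, $\mathcal E(D,T)\le\varepsilon$ requires

$$D\ge c\,d\min\{T,\log(1/\varepsilon)\}.$$

For Gaussian weights, $D\ge C\,d\min\{T,\log(1/\varepsilon)\}$ is sufficient with probability at least $1-Ce^{-cD}$. The constants depend only on $\sigma$ and $n_W$.

### 3.2 Tanh and Sigmoid

For these two functions, Proposition 14(i) leaves a polynomial gap in the exponent. It becomes logarithmic once extremely large parameters are excluded. Let $\mathcal E^\circ(D,T)$ be defined like $\mathcal E(D,T)$, with the restriction $|\rho_i|,\|A_t\|\le e^{D^2}$.

**Proposition 16.** Let $\sigma$ be Tanh or Sigmoid, and let $d\le D\le dT/2$. With probability at least $1-Ce^{-cD}$,

$$d^{-1/2}(2D)^{-CD/d}\le\mathcal E^\circ(D,T)\le Ce^{-cD/d}.$$

*Proof.* We may assume that all weight matrices have norm at most $3\sqrt D$.

*Lower bound.* By monotonicity, take $T=\lceil2D/d\rceil\le2D$. We use the rational approximation of Cody, Meinardus and Varga (1969). For $E_k(x)=\sum_{j\le k}x^j/j!$ and $x\ge0$, comparing Taylor coefficients gives $e^xE_k(x)\ge2^k(e^x-E_k(x))$. Hence

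$$0\le\frac1{1+E_k(x)}-\frac1{1+e^x}\le2^{-k}.$$

By symmetry and rescaling, $\sigma$ is uniformly within $2^{1-k}$ of a $k$-rational function $\sigma_k$, for each $k\ge2$.

Run (1) with $\sigma$ and with $\sigma_k$, using the same parameters and noise. Since $\sigma$ is 1-Lipschitz and the noise increments are independent, the expected distance $\Delta_t$ between the two states satisfies

$$\Delta_1=0,\qquad\Delta_t\le e^{CD^2}(\Delta_{t-1}+2^{-k}).$$

The generated laws are therefore within $e^{CD^3}2^{-k}$ in $W_1$. The lower bound follows from Proposition 14(ii), with $k$ a large multiple of $D^3$.

*Upper bound.* We check that the construction of Section 2 respects the restriction. By Lemma 3 and a union bound, with high probability all principal minors of $B$ have modulus at least $e^{-4D}$. The inverses of the principal submatrices then have norm at most $(2D)^{CD}$.

Next we bound the negative entries of $H(p-s)$ away from zero. For a loop $s$ with support $S$, put $\bar s=(s,\tau)\in\mathbb R^D$. By (4),

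$$H(p-s)=-\big(B(\bar s+\kappa\mathbf 1)\big)_L.$$

The vector $\bar s$ is determined by $S$, by its binary entries off $S$, and by the rows $S$ of $B$. There are at most $3^D$ choices of $S$ and of the binary entries. Both binary values occur, so $|\bar s+\kappa\mathbf 1|\ge1/2$. For each choice, the other rows of $B$ are independent of $\bar s$. A union bound shows that, with high probability, all the negative entries are below $-e^{-2D}$.

In Proposition 11 we have $\varepsilon\ge e^{-D}$, and we can also require $\|\Gamma_i\|\le C$. The function $\varphi^{-1}$ is Lipschitz on compact subsets of $(0,1)$, so the radius $\eta'=(2D)^{-CD}$ suffices in Lemma 6. The expression (5) is at most $\rho^{-1}+2e^{-\rho\eta'}$, and we can take $\rho=(2D)^{C'D}$. The readout matrices in (9) obey a bound of the same form. For large $D$, all these quantities are below $e^{D^2}$. ∎

## 4 Conditional time series generation

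The conditional generator of Biagini, Gonon and Walter observes a past $x\in K^{T_0}$ and runs (1) from

$$R_1=\Psi(V,\Delta\mathrm{RS}_{T_0}(x)),$$

where $\Delta\mathrm{RS}_{T_0}$ is the terminal increment of a randomised signature. Denote the generated law by $\mathbb P_{\theta,x}$.

We only need $\Delta\mathrm{RS}_{T_0}$ to be continuous and injective. This holds almost surely under their assumption on the activation and their first sampling scheme with horizon $T_0$. Indeed, the second block of the increment consists of the entries $\sigma(\alpha_i)x^i_{T_0}$, followed by an injective function of $\mathrm{RS}^{(2)}_{T_0-1}(x)$. They prove that the latter determines $x_1,\dots,x_{T_0-1}$.

**Proposition 17.** Suppose that Assumption 2 holds and that $\Delta\mathrm{RS}_{T_0}$ is continuous and injective. On the event of Proposition 11, for every $T$ and every weakly continuous family $(\mu_x)_{x\in K^{T_0}}$ in $\mathcal P(K^T)$ there is $\theta$ with

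$$\sup_{x\in K^{T_0}}W_1(\mu_x,\mathbb P_{\theta,x})\le Ce^{-cD/d}.$$

*Proof.* Let $(f_i)_{i\le M}$ be a continuous partition of unity on $K^T$, subordinate to balls of radius $\eta$ around points $x^i$. The weights $\alpha_i(x)=\int f_i\,d\mu_x$ are continuous, and $\sum_i\alpha_i(x)\delta_{x^i}$ is within $\eta$ of $\mu_x$. Let $r_i$ be the initial state given by Proposition 11 for $x^i$.

Apply the normal distribution function to the first coordinate of $V$, obtaining a uniform variable $U(V)$. Select the index $i(V,x)$ by comparing $U(V)$ with the partial sums of the weights.

Consider the compact set of pairs $(v,x)$ such that $|v|\le1/\eta'$ and $U(v)$ is at distance at least $\eta'$ from all partial sums. The index is locally constant on this set. The probability that $(V,x)$ belongs to it tends to one as $\eta'\to0$, uniformly in $x$.

By injectivity and compactness, $r_{i(v,x)}$ is a continuous function of $(v,\Delta\mathrm{RS}_{T_0}(x))$ there. Extend it by Tietze's theorem and approximate it uniformly by a network $\Psi$. For small $\eta$ and $\eta'$, the claim follows as in Proposition 12. ∎
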